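# The Steady State of MDPGT Ignores Barriers: Escape Times and Policy Selection under Momentum Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which policy momentum-based decentralized policy gradient tracking (MDPGT) selects in its steady state. Let $N$ agents use step size $\eta$ and momentum coefficient $\beta$ in the variance-reduction regime $\eta^2\lesssim\beta\ll\eta$. For finite problems with returns of one sign and nondegenerate noise, we prove that the time to leave a local maximizer $z$ is $(\eta/\beta)^{(\alpha(z)+o(1))N/\eta}$. The index $\alpha(z)$ is explicit and depends only on the law of the sample Hessians at $z$. Barrier heights, basin sizes and the communication graph do not affect the leading exponent. On a periodic parameter space we also find the exponential rates of the long-run output distribution, which concentrates on the maximizers of largest index. In a four-action example, vanilla policy gradient selects the best policy, while MDPGT selects one whose return can be arbitrarily close to the worst.

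## 1 Introduction

Recursive momentum is a standard variance-reduction technique in stochastic optimization (Cutkosky and Orabona 2019; Tran-Dinh et al. 2019) and reinforcement learning (Huang et al. 2020). For multi-agent reinforcement learning (MARL), Jiang et al. (2022) combined it with importance sampling and gradient tracking. Their algorithm, MDPGT, reaches an $\epsilon$-stationary point in $O(N^{-1}\epsilon^{-3})$ iterations. With constant parameters, its steady-state mean squared gradient is $O(\beta/N)$ plus a higher-order network term.

Such a bound puts the steady state near the stationary points, but does not distinguish among them. For stochastic gradient descent (SGD), the choice is governed by the cost of crossing the barriers between optima (Azizian et al. 2024). Variance reduction changes the structure of the noise, which leads to the question:

> *Which stationary policy does the steady state of MDPGT select, and how long does the algorithm stay at each local optimum?*

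We answer both parts for the unmodified algorithm, with either of its initializations. See Table 1 for comparisons. Specifically:

1. We find the escape time from a local maximizer, including the leading constant in the exponent (Theorem 1). To this order, leaving a tiny neighborhood is as hard as moving to any other maximizer, however distant.
2. We find the exponential rates of the steady-state distribution (Theorem 2). The effective landscape is flat except for one spike at each local maximizer.
3. We show that variance reduction can change the selected policy from the best one to nearly the worst (Corollary 1).

*Table 1: Escape from a local optimum at small step size.*

| Method | Gradient samples | Log of escape time | Governed by |
|---|---|---|---|
| SGD (Freidlin and Wentzell 2012; Azizian et al. 2024) | light-tailed | $\Theta(1/\eta)$ | barriers |
| Heavy-tailed methods (Şimşekli et al. 2019; Wang and Rhee 2025) | heavy-tailed | $\Theta(\log(1/\eta))$ | tail index and basin width |
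| MDPGT (this paper) | bounded | $(\alpha(z)+o(1))\frac N\eta\log\frac\eta\beta$ | sample Hessians at $z$ |

**Related Works.** Analyses of recursive momentum give mean-square bounds (Xin, Khan, and Kar 2021; Chen et al. 2022) and high-probability bounds (Luo et al. 2026). Paczolay et al. (2026) give oracle lower bounds for variance-reduced policy gradient. Li (2026) studies first exits for heavy-ball momentum. We know of no earlier sharp escape law, or selection rule among isolated optima, for recursive momentum, even with one agent.

Escape that is insensitive to barrier height is known for heavy-tailed noise, including in policy search (Bedi et al. 2021). There it happens through large jumps. Here all steps along the escape path are small.

Our index is a small-step version of the tail exponent for random linear recursions (Kesten 1973), which Gürbüzbalaban, Şimşekli, and Zhu (2021) and Hodgkinson and Mahoney (2021) applied to SGD. The closest idea is due to Freidlin and Koralov (2024). They show that perturbed degenerate diffusions leave invariant sets on power-law time scales, with exponents determined near those sets. We prove that MDPGT creates such a degeneracy in its surrogate, even when the gradient noise is nondegenerate. We also prove that importance sampling makes the remaining journey negligible in cost.

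## 2 Preliminaries

### 2.1 MARL Formulation

We use the sampling model in the analysis of Jiang et al. (2022), with finite state and action spaces and a finite horizon. Agent $i$ has a finite set of possible trajectories $\tau$, with probabilities $p_i(\tau|x)$ under the policy parameter $x\in\mathbb R^d$ and returns $R_i(\tau)$. The objective is

$$J=\frac1N\sum_{i=1}^NJ_i,\qquad J_i(x)=\sum_\tau R_i(\tau)p_i(\tau|x).$$

The REINFORCE gradient and the *sample Hessian* are

$$g_i(\tau|x)=R_i(\tau)\frac{\nabla p_i(\tau|x)}{p_i(\tau|x)},\qquad H_i(\tau|x)=R_i(\tau)\frac{\nabla^2p_i(\tau|x)}{p_i(\tau|x)}.$$

Their means are $\nabla J_i(x)$ and $\nabla^2J_i(x)$. A bar denotes an average over agents. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, and $\|\cdot\|$ for the Euclidean norm of stacked vectors and the operator norm.

### 2.2 MDPGT

At iteration $k$, the agents independently draw $\tau^i_k\sim p_i(\cdot|x^i_k)$. With importance weight $\upsilon^i_k=p_i(\tau^i_k|x^i_{k-1})/p_i(\tau^i_k|x^i_k)$ and mixing matrix $W$, they update

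$$\begin{aligned}
\delta^i_k&=g_i(\tau^i_k|x^i_k)-\upsilon^i_k\,g_i(\tau^i_k|x^i_{k-1}),\\
u^i_k&=\beta g_i(\tau^i_k|x^i_k)+(1-\beta)(u^i_{k-1}+\delta^i_k),\\
v_{k+1}&=Wv_k+u_k-u_{k-1},\qquad x_{k+1}=W(x_k+\eta v_{k+1}).
\end{aligned}\tag{1}$$

Initially all $x^i_0$ agree, $v_0=u_{-1}=0$, and $u^i_0$ averages one or more samples of $g_i(\cdot|x^i_0)$. The output $\tilde x_K$ is drawn uniformly from the iterates $x^i_k$ with $1\le k\le K$ and $1\le i\le N$. We write

$$y_k=\bar x_k,\qquad w_k=\bar u_k,\qquad e^i_k=u^i_k-\nabla J_i(x^i_k),$$

$$\kappa=\beta/\eta,\qquad \ell=\log(1/\kappa),\qquad \Lambda=N\ell/\eta.$$

## 3 Our Proposed Approach: The Stability Index

### 3.1 The Surrogate as a Velocity

Lemma 1 in the supplementary materials reduces the network to the recursion

$$y_{k+1}=y_k+\eta w_k,\qquad w_{k+1}\approx(I+\eta\bar H)w_k+\beta\bar g.$$

Thus the surrogate $w$ acts as a velocity. It is multiplied by random matrices and receives only a weak additive input. Escape then has two parts.

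First, atypical sample Hessians amplify the velocity from order $\kappa$ to nearly order one. This takes about $\ell/\eta$ iterations, during which the policy barely moves.

Second, the algorithm coasts. Suppose trajectories appear with frequencies proportional to $p_i/|R_i|$. If $R_i$ has one sign, then $g_i$ and $H_i$ both average to zero, because $\sum_\tau p_i(\tau|x)=1$ for all $x$. The velocity then stays constant, whatever the slope of $J$. This second part is much shorter than the first, and its cost is of lower order.

### 3.2 The Index

For a local maximizer $z$ and a unit vector $\omega$, define

$$\psi_z(a,\omega)=\frac1N\sum_{i=1}^N\log\mathbb E_{\tau\sim p_i(\cdot|z)}\exp\big(a\,\omega^\top H_i(\tau|z)\omega\big).$$

The **stability index** is

$$\alpha(z)=\sup\Big\{a\ge0:\max_{|\omega|=1}\psi_z(a,\omega)\le0\Big\}.\tag{2}$$

At points that are not local maximizers we set $\alpha=0$.

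## 4 Theoretical Results

**Assumption 1.** Each $p_i(\tau|\cdot)$ is bounded away from zero and has bounded continuous derivatives up to order three. The matrix $W$ is doubly stochastic, with $\lambda=\|W-P\|<1$ for $P=\mathbf 1\mathbf 1^\top/N$.

**Assumption 2.** Each $R_i$ is either strictly positive or strictly negative on all trajectories.

With finitely many trajectories, the lower bound on $p_i$ already follows from the bounded importance-weight variance assumed by Jiang et al. (2022). Assumption 2 covers positive rewards and positive costs.

Fix $\mathcal L>0$ such that, for all $i,x,x'$,

$$\mathbb E_{\tau\sim p_i(\cdot|x)}\Big|g_i(\tau|x)-\frac{p_i(\tau|x')}{p_i(\tau|x)}g_i(\tau|x')\Big|^2\le\mathcal L^2|x-x'|^2.$$

Such a constant exists by Assumption 1. We consider

$$\frac{48\mathcal L^2}{N}\eta^2\le\beta\le\kappa_0\eta,\tag{3}$$

where $\kappa_0$ is sufficiently small. The left endpoint is the tuning of Jiang et al. (2022), whose notation gives $\mathcal L^2=2(L^2+G^2C_\upsilon)$.

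The constants $\kappa_0,C,c$ may depend on the problem, the network, and the points and sets in a statement. They do not depend on $\eta,\beta,K$ or the initialization.

A critical point $z$ is **regular** if $\nabla^2J(z)$ is invertible and, for each nonzero $(t,w)\in\mathbb R\times\mathbb R^d$, the vectors

$$t\nabla p_i(\tau|z)+\nabla^2p_i(\tau|z)w$$

span $\mathbb R^d$ as $i$ and $\tau$ vary. The second condition says that the noise in the surrogate update is nondegenerate. At a regular local maximizer, $0<\alpha(z)<\infty$ (Lemma 5).

The algorithm is **at rest** at time $k$ if $k\ge k_0=\lceil1/\eta\rceil$ and $|w_k|+\|e_k\|\le\kappa\ell$. It is **at rest at $z$** if also $|y_k-z|\le\sqrt\kappa$. From any history after time $k_0$, it comes to rest within $n_0=\lceil\eta^{-11}\rceil$ iterations with overwhelming probability (Lemma 3). The exponent 11 is not optimized.

### 4.1 Main Results

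**Theorem 1.** *Let Assumptions 1 and 2 and condition (3) hold. Condition on any history that ends at rest at a regular local maximizer $z$.*

*(i) Let $U\ni z$ be a bounded open set whose closure contains no other critical point. Let $T$ be the number of further iterations until $y_k\notin U$. With probability at least $1-e^{-1/\eta}$,*

$$\log T=\frac N\eta\Big(\alpha(z)\log\frac\eta\beta+O\Big(\log\log\frac\eta\beta\Big)\Big).$$

*(ii) Let $z'\ne z$ be any regular local maximizer. The probability $P_{zz'}$ of coming to rest at $z'$ within $n_0$ iterations satisfies*

$$-\log P_{zz'}=\frac N\eta\Big(\alpha(z)\log\frac\eta\beta+O\Big(\log\log\frac\eta\beta\Big)\Big).$$

The leading term depends on neither $U$ nor $z'$. It is also unaffected by the landscape between $z$ and $z'$.

A bounded objective need not confine the iterates in $\mathbb R^d$. For the steady state we therefore take a periodic parameterization, and view the iterates on the corresponding torus.

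**Theorem 2.** *Let Assumptions 1 and 2 and condition (3) hold. Suppose all $p_i(\tau|\cdot)$ are $2\pi$-periodic in each coordinate and all critical points are regular. Put $\alpha^*=\max_z\alpha(z)$. Let $\mathcal O$ be a nonempty open subset of the torus with no local maximizer on its boundary. For every initialization and all $K\ge e^{2\alpha^*\Lambda}$,*

$$\log\mathbb P(\tilde x_K\in\mathcal O)=-\frac N\eta\Big(\big(\alpha^*-\max_{z\in\mathcal O}\alpha(z)\big)\log\frac\eta\beta+O\Big(\log\log\frac\eta\beta\Big)\Big).$$

As $\beta/\eta\to0$, the output therefore concentrates on the maximizers of largest index. All regions away from the maximizers have the same leading exponent, including a neighborhood of the worst policy.

**Remark 1.** For $\beta\asymp\eta^2$, we get $\log T\sim N\alpha(z)\eta^{-1}\log(1/\eta)$. This exceeds the SGD scale $1/\eta$. It is far below the scale $1/\beta\asymp\eta^{-2}$ that one would guess by treating the steady-state error as Gaussian.

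**Remark 2.** The graph enters only the error term and the threshold $\kappa_0$. For identical agents, $\alpha$ does not depend on $N$. The averaging that gives a linear speed-up thus also multiplies the leading term of $\log T$ by $N$, at the same $\eta$ and $\beta$.

**Implication for a Two-Peak Policy.** Let all agents face the same one-step problem. An action is a pair of independent bits $(a,b)$, the return is $1+a$, and

$$\mathbb P(a=1)=\frac12+\frac{\cos x}4+\frac{1+s}{16}\cos2x,\qquad \mathbb P(b=1)=\frac12+\frac{\sin x}4,\tag{4}$$

where $0<s\le1$. There are two local maximizers, $0$ and $\pi$, with

$$J(0)-J(\pi)=\frac12,\qquad J(\pi)-\min J=\frac{s^2}{8(1+s)}.$$

**Corollary 1.** *Fix $N$, and fix a sufficiently small $s$ in (4). Let $K\to\infty$ first and then $\eta\to0$.*

*(i) With $\beta=48\mathcal L^2\eta^2/N$ and any $W$ satisfying Assumption 1, the output of MDPGT concentrates at $\pi$.*

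*(ii) With $\beta=1$ and $W=P$, which is vanilla policy gradient, the output concentrates at $0$.*

## 5 Conclusions

In the variance-reduction regime, one local index determines both the escape times and the steady state of MDPGT to leading exponential order. The selected policy need not have a good return. These results concern small steps and very long runs, and they are consistent with the known stationarity bounds. Future directions include: 1) estimators with baselines, whose effective returns change sign; 2) the next term in the exponent; 3) the crossover $\beta\asymp\eta$.

# Supplementary Materials

Assumptions 1 and 2 and condition (3) are in force, except in part (ii) of Corollary 1. We write $\mathbb E_k$ for expectation given the trajectories through time $k$, which determine $x_{k+1}$. Define

$$m_k=|w_k|+\kappa(1+\|u_k\|),\qquad f_i(\tau|y,w)=H_i(\tau|y)w+\kappa g_i(\tau|y),$$

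$$\varepsilon_z=e^{-\alpha(z)\Lambda},\qquad\Gamma=\ell^{1/\eta},\qquad\nu=e^{-1/\eta^2}.$$

Bounded gradients give $m_k\le|w_k|+C\kappa(1+\|e_k\|)$. Condition (3) gives $\eta\le C\kappa$, $\eta^2\le C\beta$ and $\beta\le C\kappa^2$.

All $o(1)$ terms are uniform over (3) as $\kappa\to0$. The error terms in the theorems are factors $\Gamma^{O(1)}$, and $\Gamma$ eventually exceeds every fixed power of $1/\eta$.

**Fact 1.** Let $Z_t\ge0$ be adapted, with $\mathbb E_tZ_{t+1}\le Z_t$ whenever the process is in a given zone. Consider the event that, from one of $n$ given times, $Z$ rises from at most $Z_-$ to at least $Z_+$ no later than its first exit from the zone. Its probability is at most $nZ_-/Z_+$.

This follows from optional stopping and a union bound.

## Auxiliary Lemmas and Their Proof

We first remove the network from the dynamics.

**Lemma 1.** *We always have $\|u_k\|\le C/\beta$ and $y_{k+1}=y_k+\eta w_k$. For $k\ge k_0$, on every sample path,*

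$$\|u_{k+1}-u_k\|\le C\eta m_k,\qquad|x^i_k-y_k|+|x^i_{k+1}-y_{k+1}|\le C\eta^2m_k,\tag{5}$$

$$\nabla J(y_k)=w_k-\bar e_k+O(\eta^2m_k).\tag{6}$$

*If also $m_k\le1$, then*

$$w_{k+1}=w_k+\frac\eta N\sum_if_i(\tau^i_{k+1}|y_k,w_k)+O(\beta m_k).\tag{7}$$

*Proof.* With $\tau=\tau^i_{k+1}$, the importance weight gives

$$\delta^i_{k+1}=R_i(\tau)\frac{\nabla p_i(\tau|x^i_{k+1})-\nabla p_i(\tau|x^i_k)}{p_i(\tau|x^i_{k+1})}.\tag{8}$$

Hence $|\delta^i_{k+1}|\le C\min\{1,|x^i_{k+1}-x^i_k|\}$, and (1) implies $\|u_k\|\le C/\beta$. Averaging the tracker update gives $\bar v_{k+1}=w_k$, and thus the recursion for $y_k$.

Put $V_k=\|(I-P)v_{k+1}\|$ and $X_k=\eta^{-1}\|(I-P)x_k\|$. Then

$$X_{k+1}\le\lambda(X_k+V_k),\qquad V_{k+1}\le\lambda V_k+\|u_{k+1}-u_k\|.$$

Let $\Xi_k=V_k+\frac{1-\lambda}2X_k$. Since $\|x_{k+1}-x_k\|\le\eta(\sqrt N|w_k|+X_k+X_{k+1})$, we get $\|u_{k+1}-u_k\|\le C\eta(m_k+\Xi_k)$. Therefore, for some $C_1$,

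$$\Xi_{k+1}\le\tfrac{1+\lambda}2\Xi_k+C_1\eta(m_k+\Xi_k),\qquad|m_{k+1}-m_k|\le C_1\eta(m_k+\Xi_k).$$

Set $\theta=(3+\lambda)/4$ and $B=2C_1/(1-\theta)$. For small $\eta$, these inequalities give

$$\Xi_{k+1}-B\eta m_{k+1}\le\theta(\Xi_k-B\eta m_k).$$

Thus $\Xi_k\le B\eta m_k+C\theta^k$. For $k\ge k_0$ the last term is at most $\beta\le\eta m_k$. This proves (5), and (6) follows by smoothness.

For $m_k\le1$, Taylor expansion of (8) gives $\delta^i_{k+1}=\eta H_i(\tau|y_k)w_k+O(\eta^2m_k)$. Substituting into (1) and using $\eta^2\le C\beta$ proves (7). ∎

**Lemma 2.** *For $k\ge k_0$, we have $e^i_{k+1}=(1-\beta)e^i_k+\xi^i$, where the $\xi^i$ are conditionally independent and centered, and*

$$|\xi^i|\le C\eta m_k,\qquad\mathbb E_k|\xi^i|^2\le3\mathcal L^2\eta^2|w_k|^2+C\beta^2+C\eta^4m_k^2.$$

*If $m_k\le1$ and $y_k$ lies in a small fixed ball around a regular local maximizer, then*

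$$\mathbb E_k|w_{k+1}|^2\le(1-c\eta)|w_k|^2+C\beta\kappa(\kappa+\|e_k\|^2).\tag{9}$$

*Proof.* By (8), $\mathbb E_k\delta^i_{k+1}=\nabla J_i(x^i_{k+1})-\nabla J_i(x^i_k)$. So $\xi^i$ is the centered version of $\beta g_i+(1-\beta)\delta^i_{k+1}$. Both bounds follow from the definition of $\mathcal L$, from (8), and from $x^i_{k+1}-x^i_k=\eta w_k+O(\eta^2m_k)$.

The sampling law differs from $p_i(\cdot|y_k)$ by $O(\eta m_k)$. Hence (7) gives

$$\mathbb E_kw_{k+1}=w_k+\eta\nabla^2J(y_k)w_k+\beta\nabla J(y_k)+O(\beta m_k).$$

The Hessian is uniformly negative definite on the ball. By (5) and (6),

$$\mathbb E_k|w_{k+1}|^2\le(1-3c\eta)|w_k|^2+2\beta|w_k|\|e_k\|+C\beta m_k^2.$$

Now use $2\beta|w_k|\|e_k\|\le c\eta|w_k|^2+\beta\kappa\|e_k\|^2/c$ and the bound on $m_k$. ∎

The next lemma uses the usual potential for recursive momentum (Cutkosky and Orabona 2019).

**Lemma 3.** *Given any history through time $k\ge k_0$, the algorithm is at rest at some time in $[k,k+n_0]$ with probability at least $1-\nu$. At rest, $|\nabla J(y)|\le C\kappa\ell$.*

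*Proof.* The second claim follows from (6). Let $S_k=|\bar e_k|^2+N^{-2}\|e_k\|^2$. Lemma 2 and (3) give

$$\mathbb E_kS_{k+1}\le(1-\beta)S_k+\tfrac\beta8|w_k|^2+C\beta^2+C\eta^4m_k^2.$$

Smoothness and (6) give

$$J(y_{k+1})-J(y_k)\ge\tfrac\eta2(|w_k|^2-S_k)-C\eta^2m_k^2.$$

Put $\Phi_k=\sup J-J(y_k)+S_k/\kappa$. Since $m_k^2\le C(|w_k|^2+S_k+\kappa^2)$,

$$\mathbb E_k\Phi_{k+1}-\Phi_k\le-\tfrac\eta4(|w_k|^2+S_k)+C\eta\kappa^2.$$

Away from rest, $|w_k|^2+S_k\ge c\kappa^2\ell^2$, so this drift is at most $-\eta\kappa^2$. Also $0\le\Phi_k\le C/(\kappa\beta^2)$. From every history, the expected time to rest is therefore at most $C/(\eta\kappa^3\beta^2)\le C\eta^{-8}$. Repeated use of Markov's inequality bounds the failure probability by $2^{-c\eta^{-3}}\le\nu$. ∎

**Lemma 4.** *Let $z$ be a regular local maximizer and $M$ a constant. Suppose $k\ge k_0$, $|y_k-z|+|w_k|\le M/\log\ell$ and $\|u_k\|\le M$. With conditional probability at least $1/2$, the algorithm comes to rest at $z$ within $\eta^{-3}$ iterations.*

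*Proof.* Let $Q=|w|^2+|\bar e|^2+\|e\|^2/\ell$. By (6), $Q_k=o(1)$.

Choose $r$ so that (9) and $|\nabla J(y)|\ge c|y-z|$ hold for $|y-z|\le r$. Choose a constant $Q^\circ>0$ so that $Q\le Q^\circ$ implies $m\le1$ and $|\nabla J(y)|\le cr/2$. While $Q\le Q^\circ$, steps of $y$ have length at most $\eta$, so induction gives $|y-z|\le r/2$. During this time, Lemma 2 and $\kappa=o(1/\ell)$ yield

$$\mathbb E_tQ_{t+1}\le(1-\beta/2)Q_t+C\beta\kappa^2.$$

Away from rest, $Q_t\ge\kappa^2\ell/2$, so the right side is at most $(1-\beta/4)Q_t$.

Stop at rest or when $Q>Q^\circ$. The second outcome has probability at most $Q_k/Q^\circ=o(1)$. The probability of not stopping in time is at most $\kappa^{-2}(1-\beta/4)^{\lfloor\eta^{-3}\rfloor}=o(1)$. Rest inside the ball implies $|y-z|\le C\kappa\ell\le\sqrt\kappa$. ∎

For a tuple $q=(q_i)$ of trajectory laws, define its mean effect and its cost:

$$F(q,y,w)=\frac1N\sum_i\mathbb E_{q_i}f_i(\cdot|y,w),\qquad\mathcal I(q,y)=\frac1N\sum_i\mathrm{KL}\big(q_i\,\|\,p_i(\cdot|y)\big).$$

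By Assumption 1, $\mathcal I$ is bounded and is Lipschitz in $y$, uniformly in $q$.

**Lemma 5.** *Let $z$ be a regular critical point.*

*(a) If $z$ is a local maximizer, then $0<\alpha(z)<\infty$, and $\psi_z(\alpha(z)-t,\omega)\le-ct$ for $0\le t\le\alpha(z)/2$ and all unit $\omega$.*

*(b) There is $q^*$ such that $A=\frac1N\sum_i\mathbb E_{q_i^*}H_i(\cdot|z)$ has largest eigenvalue $\rho>0$, and $\mathcal I(q^*,z)\le\alpha(z)\rho$.*

*(c) For every $y\in\mathbb R^d$, the laws $q_i^0\propto p_i(\cdot|y)/|R_i|$ satisfy $\mathbb E_{q_i^0}f_i(\cdot|y,w)=0$ for all $w$.*

*(d) There are $r,c_0>0$ such that, for $|y-z|\le r$, every $w$ and every unit $\omega$, some $q$ has $F(q,y,w)=c_0(|w|+\kappa)\omega$.*

*Proof.* (a) The function $\Psi(a)=\max_\omega\psi_z(a,\omega)$ is convex and vanishes at zero. It is negative for small $a>0$, because $\partial_a\psi_z(0,\omega)=\omega^\top\nabla^2J(z)\omega\le-c$.

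Fix $\omega$. For each $i$, the numbers $\omega^\top\nabla^2p_i(\tau|z)\omega$ sum to zero, and for some $i$ they are not all zero. By Assumption 2, $\max_\tau\omega^\top H_i(\tau|z)\omega$ is nonnegative for all $i$ and positive for some $i$. Hence $\Psi(a)\to\infty$, and $\alpha(z)$ is its unique positive zero. Convexity on $[\alpha(z)/2,\alpha(z)]$ gives the inequality.

(b) If $z$ is not a maximizer, take $q_i^*=p_i(\cdot|z)$. Otherwise choose $\omega$ with $\psi_z(\alpha(z),\omega)=0$, and let

$$q_i^*(\tau)\propto p_i(\tau|z)\exp\big(\alpha(z)\,\omega^\top H_i(\tau|z)\omega\big).$$

Then $\mathcal I(q^*,z)=\alpha(z)\,\omega^\top A\omega$. Moreover $\rho\ge\omega^\top A\omega=\partial_a\psi_z(\alpha(z),\omega)$, which is positive by (a).

(c) The product $q_i^0f_i$ is a constant multiple of $\nabla^2p_i\,w+\kappa\nabla p_i$, whose sum over $\tau$ is zero.

(d) Put $\hat m=|w|+\kappa$ and $\Sigma=\frac1N\sum_i\mathbb E_{q_i^0}f_if_i^\top$. Regularity, homogeneity in $(\kappa,w)$ and compactness show that the eigenvalues of $\Sigma$ are at least $c\hat m^2$ for $y$ near $z$. Also $|f_i|\le C\hat m$. Set

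$$q_i=q_i^0\big(1+c_0\hat m\,f_i^\top\Sigma^{-1}\omega\big).$$

For small $c_0$ this is nonnegative. By (c), it sums to one and gives $F=c_0\hat m\omega$. ∎

We can now bound the probability of escape from above.

**Lemma 6.** *Suppose the algorithm is at rest at a regular local maximizer $z$ at time $k$. Let $\sigma$ be the first later time with $|w_\sigma|>\ell^{-5}$ or $\|e_\sigma\|>\ell^{-2}$. From time $k$ through time $\sigma$, the mean $y$ and all $x^i$ stay within $C\ell^{-2}$ of $z$. For every $n\geq1$, conditionally on the history,*

$$\mathbb P(\sigma\le k+n)\le n\varepsilon_z\Gamma^C.$$

*Proof.* Before $\sigma$, the increments of $y,w,e$ are $O(\eta)$. So (6) gives $|\nabla J(y)|\le C\ell^{-2}$ through time $\sigma$. The position bounds follow by the induction in Lemma 4 and by (5).

*Growth of $w$.* Let $t<\sigma$ and $|w_t|\ge\kappa\ell^2$, and put $\omega=w_t/|w_t|$. By (7),

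$$\log\frac{|w_{t+1}|}{|w_t|}=\frac\eta N\sum_i\omega^\top H_i(\tau^i_{t+1}|z)\omega+O(\eta\ell^{-2}).$$

The sampling probabilities agree with $p_i(\cdot|z)$ up to factors $1+O(\ell^{-2})$. For $a=\alpha(z)-1/\ell$, independence and Lemma 5(a) give

$$\mathbb E_t\Big(\frac{|w_{t+1}|}{|w_t|}\Big)^{Na/\eta}\le\exp\big(N\psi_z(a,\omega)+C\ell^{-2}\big)\le1.$$

Each entry into this zone has $|w|\le2\kappa\ell^2$. By Fact 1, the probability that $\sigma\le k+n$ and $|w_\sigma|>\ell^{-5}$ is at most

$$n(2\kappa\ell^7)^{Na/\eta}\le n\varepsilon_z\Gamma^C.$$

*Growth of $e$.* Let $Q=\|e\|^2+\ell^3|w|^2$ and $\Delta Q=Q_{t+1}-Q_t$. For $t<\sigma$, Lemma 2 gives

$$\mathbb E_t\Delta Q\le-\beta\|e_t\|^2-c\eta\ell^3|w_t|^2+C\ell^3\beta\kappa.$$

Since $\|e_t\|\le\ell^{-2}$ and $m_t\le2\ell^{-5}$, we also have $|\Delta Q-\mathbb E_t\Delta Q|\le C\eta m_t\ell^{-2}$. Hoeffding's lemma yields

$$\frac\eta{\ell^6}\log\mathbb E_te^{\ell^6\Delta Q/\eta}\le\mathbb E_t\Delta Q+C\eta\ell^2m_t^2\le-\beta\|e_t\|^2+C\ell^3\beta\kappa.$$

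This is negative when $\|e_t\|\ge\ell^{-2}/2$. An entry into that zone before $\sigma$ has $Q\le\ell^{-4}/2$, whereas $\|e_\sigma\|>\ell^{-2}$ requires $Q_\sigma>\ell^{-4}$. Fact 1, applied to $e^{\ell^6Q/\eta}$, bounds this case by $ne^{-\ell^2/(2\eta)}\le n\varepsilon_z$. ∎

For the matching lower bound, we prescribe trajectory frequencies on short blocks. Let $n_1=\lceil\eta^{-1/2}\rceil$ and $h=\eta n_1$.

**Lemma 7.** *Suppose $k\ge k_0$, $|w_k|\le1/4$ and $\|u_k\|\le\ell$. Put $\hat m=|w_k|+\kappa$, and let $q$ be any tuple of laws determined by the history. With conditional probability at least $\exp(-Nn_1(\mathcal I(q,y_k)+\kappa^{1/3}))$,*

$$\begin{aligned}
w_{k+n_1}&=w_k+hF(q,y_k,w_k)+O(h\kappa^{1/3}\hat m),\\
y_{k+n_1}&=y_k+hw_k+O(h\kappa^{1/3}\hat m),\\
\|u_{k+n_1}-u_k\|&\le Ch(|w_k|+\kappa\ell).
\end{aligned}$$

*Proof.* By (5), throughout the block we have $m_t\le2m_k\le1$, and $y,w,u$ change by $O(hm_k)$. Also $m_k\le2\ell\hat m$ and $h=O(\sqrt\kappa)$. This proves the last two estimates on every path.

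Round $q_i$ to a law $q_i'$ with denominator $n_1$, with error $O(1/n_1)$. Require agent $i$'s empirical law in the block to equal $q_i'$. Summing (7) then gives the first estimate, with error $O(h(h+\kappa+1/n_1)m_k)$, which is within the stated bound.

For $n_1$ independent draws from a law $p$ on $M$ points, the empirical law $q'$ has probability at least $(n_1+1)^{-M}e^{-n_1\mathrm{KL}(q'\|p)}$ (Cover and Thomas 2006, Theorem 11.1.4). Our one-step probabilities differ from $p_i(\cdot|y_k)$ by factors $1+O(h)$ on every path. Rounding changes the divergence by $O(\log n_1/n_1)$. The total loss per sample is $O(h+\log n_1/n_1)=o(\kappa^{1/3})$. ∎

**Lemma 8.** *Suppose the algorithm is at rest at a regular critical point $z$, and let $z'\ne z$ be any point. With conditional probability at least $\varepsilon_z\Gamma^{-C}$, within $\eta^{-2}$ iterations it reaches a state with*

$$|y-z'|+|w|\le C/\log\ell,\qquad\|u\|\le C.$$

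*Proof.* We concatenate blocks from Lemma 7. Each block has *duration* $h$. Since $\mathcal I$ is bounded, any phase of duration $O(\log\ell)$ succeeds with probability at least $\Gamma^{-C}$.

*A steering move.* Suppose $y$ is near $z$, and we want to change the velocity from $w^-$ to $w^+$. Assume that $\max\{|w^-|,\kappa\}\le|w^+|=o(1)$, and that $\kappa+|w|\ge\ell^{-4}|w^+|$ on the segment between them.

In each block use Lemma 5(d), with $\omega$ the direction of that segment. Let $D=\sum hc_0\hat m$ be the accumulated length, and stop when $D\ge|w^+-w^-|$. By Lemma 7,

$$w=w^-+D\omega+O(\kappa^{1/3}D).$$

So the move ends at $w^++O(\kappa^{1/3}|w^+|)$, and $y$ moves by $O(|w^+|)$. The deviation from the segment is $o(\hat m)$, and $\hat m$ changes by a factor $1+O(h)$ per block. If $D_0$ denotes the point of the line closest to the origin, the duration is at most

$$h+C\int_0^{2|w^+|}\frac{dD}{\max\{\ell^{-4}|w^+|,\,|D-D_0|\}}=O(\log\ell).$$

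Now take $q^*,A,\rho$ from Lemma 5(b). Let $\omega'=(z'-z)/|z'-z|$. Choose a unit vector $\omega_1$ with $A\omega_1=\rho\omega_1$ and $\langle\omega_1,\omega'\rangle\ge0$.

*Phase 1: seed.* Steer from rest to the velocity $\kappa\ell^2\omega_1$. The segment condition holds because $\kappa=\ell^{-2}|w^+|$.

*Phase 2: amplify.* Use $q^*$ until the number $j$ of blocks first satisfies $\kappa\ell^2(1+h\rho)^j\ge\ell^{-3}$. The duration is at most $\ell/\rho+O(1)$.

Let $\tilde w_j$ be the velocity after $j$ blocks, divided by $\kappa\ell^2(1+h\rho)^j$. As long as $|\tilde w_j-\omega_1|\le1/2$, we have $\kappa\ell^2/2\le|w|\le C\ell^{-3}$, and hence $|y-z|\le C\ell^{-2}$. Then $F(q^*,y,w)=Aw+O(\ell^{-2}|w|)$, so

$$\tilde w_{j+1}=\frac{I+hA}{1+h\rho}\tilde w_j+O(h\ell^{-2}).$$

This matrix is symmetric, has norm one, and fixes $\omega_1$. By induction, $|\tilde w_j-\omega_1|=O(1/\ell)$ throughout. The phase ends with $w=\ell^{-3}(\omega_1+o(1))$.

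During this phase $\mathcal I(q^*,y)\le\alpha(z)\rho+C\ell^{-2}$. It therefore succeeds with probability at least $\varepsilon_ze^{-C/\eta}$.

*Phase 3: aim.* Steer to the velocity $\omega'/\log\ell$. Taking inner products with $\omega_1+\omega'$ shows that $|w|\ge\ell^{-3}/3$ on the segment, as required. Throughout this phase, $|y-z|=O(1/\log\ell)$.

*Phase 4: coast.* In each block use $q^0$ from Lemma 5(c) at the current position. Continue for duration $|z'-z|\log\ell$, rounded up to a whole block. Since $F=0$, the velocity remains $\omega'/\log\ell+O(\kappa^{1/3})$. The final position is $z'+O(1/\log\ell)$.

Across all phases, $\sum h(|w|+\kappa\ell)=O(1)$. Thus $\|u\|\le C$ and $|w|=o(1)$ at every block, which justifies each use of Lemma 7 inductively. The total number of iterations is $O(\ell/\eta)\le\eta^{-2}$. Multiplying the four probability bounds proves the lemma. ∎

## Proof of Theorem 1

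(i) Apply Lemma 6 with $n=\lfloor\varepsilon_z^{-1}\Gamma^{-C-2}\rfloor$. Since $U$ contains a fixed ball around $z$, we get $\mathbb P(T\le n)\le\Gamma^{-2}$.

For the upper bound, fix $z'\notin\overline U$. The only critical point in the compact set $\overline U$ is $z$, and it is nondegenerate. By the gradient bound in Lemma 3, rest inside $U$ is therefore rest at $z$.

Lemmas 3 and 8 now show that each window of $2n_0$ iterations contains a point outside $U$ with conditional probability at least $\varepsilon_z\Gamma^{-C}/2$. The probability of no exit in $\lceil2\varepsilon_z^{-1}\Gamma^{C+1}\rceil$ windows is at most $e^{-\Gamma}$. Since $n_0\le\Gamma$ and $\Gamma^{-2}+e^{-\Gamma}\le e^{-1/\eta}$, part (i) follows.

(ii) Lemmas 8 and 4 give $P_{zz'}\ge\varepsilon_z\Gamma^{-C}/2$. Lemma 6 gives $P_{zz'}\le n_0\varepsilon_z\Gamma^C$. ∎

## Proof of Theorem 2

Write $X\preceq Y$ for $X\le\Gamma^CY$. The torus has finitely many critical points, and every rest is a rest at exactly one of them. Choose $z_*$ with index $\alpha^*$, and put $\varepsilon_*=\varepsilon_{z_*}$. A global maximizer exists, so $\alpha^*>0$. Both $1/K$ and $\nu$ are at most $\varepsilon_*^2$, and $\varepsilon_*\Gamma^C\to0$ for every fixed $C$.

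Define

$$\mu_z=\frac1K\sum_{k=k_0}^K\mathbb P(\text{at rest at }z\text{ at time }k).$$

Lemma 3 gives $\sum_z\mu_z\ge c/n_0$.

*Balance of arrivals and departures.* Fix a local maximizer $z'$. Call a rest at $z'$ an *arrival* if the preceding rest was elsewhere, and a *departure* if the next rest is elsewhere. There is a departure between any two arrivals.

By Lemmas 3 and 6, a rest at $z'$ is a departure with probability at most $(n_0+1)\varepsilon_{z'}\Gamma^C+\nu\preceq\varepsilon_{z'}$. So the expected number of arrivals through time $K+n_0$ is $\preceq K\mu_{z'}\varepsilon_{z'}+1$.

By Lemmas 8 and 4, a rest at $z\ne z'$ is followed by an arrival within $n_0$ iterations with probability $\succeq\varepsilon_z$. Each arrival is counted by at most $n_0$ such rests. Hence

$$\mu_z\varepsilon_z\preceq\mu_{z'}\varepsilon_{z'}+1/K.\tag{10}$$

This also holds trivially for $z=z'$.

Taking $z'=z_*$ in (10) bounds $\mu_z\varepsilon_z$ from above. Taking $z$ with $\mu_z\ge c/n_0$, and using $\varepsilon_z\ge\varepsilon_*$, bounds $\mu_{z'}\varepsilon_{z'}$ from below. We obtain

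$$\mu_z\preceq\frac{\varepsilon_*}{\varepsilon_z}\ \text{ for every critical point},\qquad\mu_z\succeq\frac{\varepsilon_*}{\varepsilon_z}\ \text{ for every local maximizer}.\tag{11}$$

*Lower bound.* If $\mathcal O$ contains a local maximizer $z$, then (5) gives

$$\mathbb P(\tilde x_K\in\mathcal O)\ge\mu_z\succeq\varepsilon_*/\varepsilon_z.$$

Otherwise, apply Lemma 8 from $z_*$ to a point of $\mathcal O$. By (5), all agents then lie in $\mathcal O$. Counting each such visit at most $n_0$ times gives

$$\mathbb P(\tilde x_K\in\mathcal O)\ge\frac{\mu_{z_*}\varepsilon_*\Gamma^{-C}}{n_0}-\frac{n_0}K\succeq\varepsilon_*.$$

*Upper bound.* Let $t\ge k_0+n_0$. Except with probability $\nu$, there is a rest at some critical point $z$ during $[t-n_0,t]$. If $z$ is a maximizer outside $\overline{\mathcal O}$, Lemma 6 bounds the conditional probability of $x^i_t\in\mathcal O$ by $n_0\varepsilon_z\Gamma^C$. For all other $z$, bound it by one, and recall that $\varepsilon_z=1$ at non-maximizers.

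Summing over the time of the rest and averaging over $t$ and $i$ gives

$$\mathbb P(\tilde x_K\in\mathcal O)\preceq\frac1K+\nu+\sum_z\mu_z\varepsilon_z+\sum_{\text{maximizers }z\in\mathcal O}\mu_z.$$

By (11), this is $\preceq\exp(-(\alpha^*-\max_{\mathcal O}\alpha)\Lambda)$. ∎

## Proof of Corollary 1

Let $\phi(x)$ and $\chi(x)$ be the two probabilities in (4). They lie in $[1/8,7/8]$, so Assumptions 1 and 2 hold. We have $J=1+\phi$ and

$$J'(x)=-\tfrac14\sin x\,\big(1+(1+s)\cos x\big).$$

The maximizers have $J''(0)=-(2+s)/4$ and $J''(\pi)=-s/4$. The other critical points are two nondegenerate minimizers, where $\cos x=-1/(1+s)$.

At each critical point, $\phi'=0$, $\phi''\ne0$ and $\chi'\ne0$. Suppose $tp'+wp''$ vanishes on all four actions. Summing over $b$ gives $w=0$, and summing over $a$ then gives $t=0$. So all critical points are regular.

(i) At $z\in\{0,\pi\}$ we have $\phi'=\chi''=0$. The sample Hessian is therefore $2\phi''/\phi$ when $a=1$, and $-\phi''/(1-\phi)$ when $a=0$. Hence

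$$\alpha(z)=\frac{\zeta(\phi(z))}{|\phi''(z)|},$$

where $\zeta(p)$ is the positive root of $pe^{-2\zeta/p}+(1-p)e^{\zeta/(1-p)}=1$. This root is simple, so it is continuous in $p$. Thus $\alpha(\pi)\ge c/s$ and $\alpha(0)\le C$, with constants independent of $s$. For small $s$, Theorem 2 shows that the output concentrates at $\pi$.

(ii) Now $x_{k+1}=x_k+\eta\bar g$, with $\bar g$ bounded uniformly in $s$. Represent the circle by $[-\pi,\pi]$.

On $\pi/4\le|x|\le\pi/2$, the drift toward zero is at least $c\eta$. So $e^{\theta|x|/\eta}$ is a supermartingale there for some $\theta>0$ independent of $s$. By Fact 1, a chain started in $|x|\le\pi/4$ reaches $|x|\ge\pi/2$ within $n$ steps with probability at most $ne^{-c_1/\eta}$. Here $c_1>0$ is independent of $s$.

In a fixed neighborhood of $\pi$, every action with $b=0$ has $g\ge1/4$, uniformly in $s$. All agents draw $b=0$ with probability at least $4^{-N}$. Repeating this at most $\lceil8r/\eta\rceil+1$ times takes the chain out of the arc of radius $r$ around $\pi$. For a small $r$ independent of $s$, this has probability at least $e^{-c_1/(3\eta)}$.

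Choose $s$ so small that both minimizers lie within $r/2$ of $\pi$. On $\pi/4\le|x|\le\pi-3r/4$, the drift toward zero is then at least $c\eta$. By Azuma's inequality, a chain outside the arc reaches $|x|\le\pi/4$ in $O(1/\eta)$ steps with probability at least $1/2$.

Consequently, every window of $n=\lceil e^{c_1/(2\eta)}\rceil$ steps visits $|x|\le\pi/4$ with probability $1-o(1)$. After that visit, the chain stays in $|x|<\pi/2$ until the window ends, with probability $1-o(1)$. Thus $\mathbb P(|x_t|\ge\pi/2)=o(1)$ uniformly over $t>n$.

Finally, the conditional expected increment of $J$ is $\eta J'(x_k)^2+O(\eta^2)$. Since $J$ is bounded, $\limsup_K\mathbb E\,J'(\tilde x_K)^2=O(\eta)$. The only critical point in $|x|\le\pi/2$ is zero, so the output concentrates there. ∎
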